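# Feedback Spiking Neural Networks Reach Equilibrium at the Sharp Width-Uniform Rate $T^{-\arccos(\gamma)/\pi}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium-based training of feedback spiking neural networks relies on average firing rates approaching the fixed point of a contraction. The spike-based method SPIDE relies on this twice, for the prediction and for the gradient. The cost of both stages depends on how many time steps the approach takes, and the usual analysis suggests an error of order $1/T$ after $T$ steps. We determine the true exponent. For integrate-and-fire networks whose normalized weights have spectral norm at most $\gamma\in(0,1)$, the worst-case root-mean-square error over all widths is
$$T^{-\arccos(\gamma)/\pi+o(1)},$$
for both binary and ternary neurons. The upper bound needs no assumption on the membrane potentials, and it covers leaky neurons and time-varying inputs. The lower bound holds with constant inputs and zero initial potentials. Thus the required latency is independent of the network size, but for every $\gamma>0$ the worst-case rate is slower than the $T^{-1/2}$ of Poisson sampling. We also give a condition under which the $1/T$ law is recovered, and a width-uniform error bound for the complete spike-based gradient.

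## 1. Introduction

Spiking neural networks (SNNs) communicate through discrete events, which makes them attractive for low-power hardware. A rate-coded SNN represents real numbers by spike counts. Its latency and energy use are therefore set by the number of time steps needed for those counts to become accurate.

This number is especially important for feedback SNNs trained at equilibrium. The IDE method (Xiao et al., 2021) treats such a network as a solver for a fixed-point equation and differentiates that equation implicitly. SPIDE (Xiao et al., 2023) solves the resulting linear system with a second network of ternary spiking neurons, so that training also runs on spikes. The convergence theorems of both papers ask for normalized weights of spectral norm $\gamma<1$.

Those theorems give no finite-time guarantee. Their arguments also take a remainder of the membrane potential to be bounded, without deriving this from the dynamics. The remainder contains the effect of spike timing: a neuron may fire on an early input that a later input cancels, and its excess spikes then reach other neurons. Whether this effect stays small in a large signed network is the central question behind the claim of low latency.

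We answer this question. Put
$$\kappa=\kappa(\gamma)=\frac{\arccos\gamma}{\pi}\in\left(0,\tfrac12\right).$$
Our contributions are the following.

1. We prove that the firing-rate error is $O(T^{-\kappa}\sqrt{\log T})$ in both stages, with a constant that depends only on $\gamma$. To our knowledge, this is the first finite-time bound under the spectral-norm condition alone.
2. We prove that $\kappa$ is optimal for every $\gamma\in(0,1)$. Guaranteeing accuracy $\epsilon$ at all widths therefore takes $\epsilon^{-\pi/\arccos\gamma+o(1)}$ steps. This is about $\epsilon^{-3}$ at $\gamma=0.5$ and $\epsilon^{-7}$ at $\gamma=0.9$.
3. We show that an averaged readout has error $O(1/T)$ when the equilibrium rates are far enough from saturation relative to $\gamma^2$.
4. We show that SPIDE's activation mask can give a wrong gradient even as $T\to\infty$. A mask with a margin removes this defect and admits a width-uniform bound.

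## 2. Related Work

**Convergence of firing rates.** The residual of order $1/T$ is standard in the conversion of artificial networks to SNNs (Rueckauer et al., 2017). Bu et al. (2022) single out the additional error caused by uneven spike arrival. For symmetric recurrent networks, Barrett et al. (2013) relate firing rates to quadratic programs. Tang et al. (2017) prove convergence for sparse coding, and Chou et al. (2019) give size-dependent rates for small spikes. For nonsymmetric weights, the closest results are those of Xiao et al. (2021, 2023) and Oh and Lee (2026). The latter assume that all absolute row sums are below one, a condition that makes no use of cancellation between excitation and inhibition. Table 1 compares these results.

*Table 1. Convergence results for recurrent SNNs.*

| Work | Normalized weights | Guarantee |
|---|---|---|
| Chou et al. (2019) | Symmetric, small spikes | Rate depending on the size |
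| Xiao et al. (2021, 2023) | $\Vert W\Vert_2<1$ | Limit, assuming a bounded remainder |
| Oh and Lee (2026) | $\Vert W\Vert_\infty<1$ | Error $O(1/\tau)$ for leak time $\tau$; limit without leak |
| This work | $\Vert W\Vert_2\le\gamma<1$ | $T^{-\kappa+o(1)}$ at all widths, with a matching lower bound |

**Tools from control and harmonic analysis.** Our upper bound uses the multiplier inequality for monotone nonlinearities of Zames and Falb (1968) and Willems and Brockett (1968), with a fractional difference as the multiplier. Our lower bound passes through a discrete Skorokhod problem, as studied in queueing theory (Harrison and Reiman, 1981). Its basic matrix comes from the power weights of Babenko (1948) and the angle between past and future of Helson and Szegő (1960). Gaining norm by stopping different coordinates at different times goes back to Menshov (1923). We prove the versions of these facts that we use.

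## 3. Preliminaries

For vectors in $\mathbb R^n$ we use the normalized inner product $\langle x,y\rangle=\frac1n\sum_i x_iy_i$ and its root-mean-square norm $\|x\|$. The induced matrix norm is the spectral norm $\|W\|_2$.

### 3.1. Spiking Neural Network Models

We measure potentials in units of $V_{th}-u_{reset}$. Starting from $u[0]=s[0]=0$, the network evolves by
$$v[t]=\lambda u[t-1]+Ws[t-1]+c[t],\qquad s[t]=\mathrm{fire}(v[t]),\qquad u[t]=v[t]-s[t].\tag{1}$$
Here $c[t]$ collects the input and the bias. The value $\lambda=1$ gives integrate-and-fire (IF) neurons, and $0<\lambda<1$ gives leaky (LIF) neurons.

Fix a threshold $\theta\in(0,1]$. A *binary* neuron outputs $1$ if $v\ge\theta$ and $0$ otherwise. A *ternary* neuron outputs $\mathrm{sign}(v)$ if $|v|>\theta$ and $0$ otherwise. SPIDE uses $\theta=1/2$ in both stages. Let $K=[0,1]$ in the binary case and $K=[-1,1]$ in the ternary case. Both firing rules satisfy
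$$u_i[t]>1\ \Rightarrow\ s_i[t]=\max K,\qquad u_i[t]<-1\ \Rightarrow\ s_i[t]=\min K.\tag{2}$$

The weighted average firing rate is
$$\alpha[T]=\frac1\Lambda\sum_{t=1}^T\lambda^{T-t}s[t],\qquad \Lambda=\sum_{t=1}^T\lambda^{T-t}.$$
For IF neurons, $\Lambda=T$ and $\alpha[T]=N[T]/T$, where $N[t]=\sum_{\tau\le t}s[\tau]$. In that case we also consider the *averaged readout*
$$\bar\alpha[T]=\frac{2}{T(T+1)}\sum_{t=1}^TN[t].$$

### 3.2. Background about Equilibrium States and SPIDE

Let $\Pi$ clip each coordinate to $K$. If $\|W\|_2<1$, each constant input $c$ has a unique equilibrium
$$\alpha^*=\Pi(W\alpha^*+c).$$

Consider a binary network with loss $\mathcal L$, and put $m_i^*=\mathbf 1\{0<\alpha_i^*<1\}$. The implicit gradients with respect to $c$ and $W$ are $m^*\odot\beta^*$ and $(m^*\odot\beta^*)\alpha^{*\top}$, where
$$\beta^*=W^\top(m^*\odot\beta^*)+\nabla\mathcal L(\alpha^*).\tag{3}$$
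SPIDE first runs the binary network for $T_F$ steps and sets $m_i=\mathbf 1\{0<\alpha_i[T_F]<1\}$. It then runs a ternary network for $T_B$ steps, with weights $W^\top\mathrm{Diag}(m)$ and input $\nabla\mathcal L(\alpha[T_F])$. The resulting rate $\beta[T_B]$ estimates $\beta^*$. Both stages are instances of (1), with the same bound on the spectral norm.

The earlier analysis splits $u$ into a part absorbed by clipping and a remainder, regarded as typically no larger than the threshold. If that bound always held, contraction would give an $O(1/T)$ error at every width.

## 4. The Convergence Exponent of Feedback Spiking Networks

We state the upper bound in Section 4.1 and the lower bound in Section 4.2. Section 4.3 identifies a regime with faster convergence, and Section 4.4 treats gradients. The proofs are in the appendices.

### 4.1. A Bound for Every Width

**Theorem 1.** *Let $0<\gamma<1$ and $\|W\|_2\le\gamma$. Consider (1) with binary or ternary neurons and any $\lambda,\theta\in(0,1]$. Suppose that, for all $t\le T$,*
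$$\|c[t]-c\|\le A,\qquad \Big\|\sum_{\tau=1}^t\lambda^{t-\tau}(c[\tau]-c)\Big\|\le D.$$
*Then*
$$\|\alpha[T]-\alpha^*\|\le C\left(\frac{1+D}{\Lambda}\right)^{\kappa}\sqrt{\log(3+\Lambda)},$$
*where $C$ depends only on $\gamma$ and $A$.*

For constant inputs, the error of IF neurons is thus $O(T^{-\kappa}\sqrt{\log T})$. The long-run error of LIF neurons is at most of order $(1-\lambda)^\kappa$, up to a logarithm.

The proof, in Appendix A, never bounds the potentials. It uses only the monotone relation (2) between potentials and spikes. Monotonicity survives a fractional difference in time, and this bounds a fractional integral, of order $\nu$, of the spike error. That integral rotates each frequency by at most $\pi\nu/2$. It remains coercive in the presence of $W$ as long as $\cos(\pi\nu/2)>\gamma$, that is, for $\nu<2\kappa$.

**Remark 1.** The proof is unchanged for any weighted inner product $\sum_i\pi_ix_iy_i$ with positive weights summing to one. It also allows some blocks of a layered network to act without delay. Consider the $N$-layer loops of Xiao et al. (2021, 2023), with the product of the normalized block norms at most $\gamma^N$. Weights that are constant on layers can be chosen to make the whole matrix have norm at most $\gamma$. Theorem 1 then holds in that weighted norm.

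### 4.2. Optimality of the Exponent

**Theorem 2.** *Let $0<\gamma<1$ and $\varepsilon>0$. There are constants $C,T_0$ such that the following holds for all $T\ge T_0$ and $n\ge2T$, for binary and for ternary IF neurons with $\theta=1/2$. There are a matrix $W\in\mathbb R^{n\times n}$ with $\|W\|_2\le\gamma$ and a constant input $c$ such that $\alpha^*=W\alpha^*+c$, and at least $n/(C\log^2T)$ neurons satisfy*
$$\alpha_i[T]-\alpha_i^*\ge T^{-\kappa-\varepsilon}\qquad\text{and}\qquad\bar\alpha_i[T]-\alpha_i^*\ge T^{-\kappa-\varepsilon}.$$

Together, the two theorems determine the exponent.

**Corollary 3.** *For binary or ternary IF neurons with $\theta=1/2$ and constant inputs,*
$$\sup_{n}\ \sup_{\|W\|_2\le\gamma}\ \sup_{c}\ \|\alpha[T]-\alpha^*\|=T^{-\arccos(\gamma)/\pi+o(1)}.$$
*The same holds for the mean absolute error.*

The equilibrium in Theorem 2 solves the unclipped linear equation, so the error comes from spike timing. The theorem also shows that the remainder discussed in Section 3.2 has no bound depending only on $\gamma$.

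The construction, in Appendix B, is a cascade of amplifiers. In one amplifier, $M$ neurons receive brief pulses in turn. Each fires in excess and can shed the excess only at its low equilibrium rate. Errors created at different times therefore line up, which gains a factor $M^{1/2}$. Recurrent weights of norm $\sin\pi\delta$ gain a further factor $M^\delta$. A layer of gates passes the result to amplifiers that run about $M$ times more slowly. After order $\log T$ stages the count error is nearly $T^{1/2+\delta}$, and $\frac12+\frac{\arcsin\gamma}{\pi}=1-\kappa$.

**Remark 2.** The condition $n\ge2T$ serves only to make the input exactly constant. If the input may deviate from a constant by an arbitrarily small amount, the same proof produces such a neuron in a network of $O(\log^2T)$ neurons.

### 4.3. Recovering the $1/T$ Law

The amplifiers use equilibrium rates close to an endpoint of $K$. Away from the endpoints, moderate feedback is harmless.

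**Theorem 4.** *Consider IF neurons with constant input and $\|W\|_2\le\gamma$. Suppose every $\alpha_i^*$ is at distance at least $\varrho|K|$ from both endpoints of $K$, where $|K|$ is the length of $K$. If $\gamma^2<\varrho$, then*
$$\|\bar\alpha[T]-\alpha^*\|\le\frac{4}{(\sqrt\varrho-\gamma)(T+1)}.$$

In the backward stage, the condition is that all equilibrium rates have magnitude below $1-2\gamma^2$. For $\gamma<1/\sqrt2$, this can be arranged by scaling down the loss. In the forward stage, it requires all rates to exceed $\gamma^2$, which conflicts with sparse firing.

### 4.4. The Error of the Spike-based Gradient

Convergence of the rates does not imply convergence of the mask. Take two neurons with $\theta=1/2$, $c=(0.9,0.6)$, the single nonzero weight $W_{21}=-0.9$, and $\mathcal L(\alpha)=\alpha_2/2$. The equilibrium input of neuron 2 is $-0.21$, so the true derivative with respect to $c_2$ is zero. However, this neuron fires at $t=1$, so $m_2=1$ for all large $T_F$. The SPIDE estimate of the derivative then tends to $1/2$.

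A margin $\tau\in(0,1/2)$ repairs this.

**Proposition 5.** *Consider IF neurons with constant input and $\|W\|_2\le\gamma<1$. Suppose $\nabla\mathcal L$ is $L_0$-Lipschitz and $\|\beta^*\|_\infty\le1$. Run SPIDE with the mask $m_i=\mathbf 1\{\tau<\alpha_i[T_F]<1-\tau\}$. Let $\epsilon_F,\epsilon_B$ be the bounds of Theorem 1 for $T_F,T_B$ steps, and let $q(\tau)$ be the fraction of neurons with $0<\min(\alpha_i^*,1-\alpha_i^*)\le2\tau$. Then*
$$\|m\odot\beta[T_B]-m^*\odot\beta^*\|\le\epsilon_B+\frac{L_0\epsilon_F+\sqrt{q(\tau)+\epsilon_F^2/\tau^2}}{1-\gamma}.$$
*The error of the weight gradient, in the norm $\frac1n\|\cdot\|_F$, is at most this bound plus $\epsilon_F$.*

With $\tau=\epsilon_F^{2/3}$, the estimate converges for every fixed network satisfying these assumptions. If $q(\tau)=O(\tau)$ uniformly, its error is $O(T_F^{-\kappa/3}+T_B^{-\kappa})$ up to logarithms, at every width.

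## 5. Conclusion

Under the spectral-norm condition of equilibrium-based SNN training, firing rates converge at a speed independent of the network size, and the exact exponent is $\arccos(\gamma)/\pi$. The worst case is governed by spike timing and is far slower than the resolution $1/T$ of a spike count.

These results have limits. The lower bound uses designed networks that depend on $T$. It does not describe typical trained networks, the limit for one fixed network, or modified spiking dynamics. Its ternary version has equilibrium rates near $-1$. We have not shown that the threshold in Theorem 4 or the exponent $\kappa/3$ for the gradient is sharp.

## Appendix A. Proof of Theorem 1

Fix $\nu\in[\kappa,2\kappa)$. Since $0<\kappa<2\kappa<1$, the constants $C$ below can be chosen to depend only on $\gamma$ and $A$. All sequences vanish for $t\le0$. Let $B$ be the one-step delay, and put $\partial=1-\lambda B$. The binomial series give
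$$\partial^{-\nu}=\sum_{k\ge0}g_k\lambda^kB^k,\qquad \partial^{1-\nu}=1-\sum_{k\ge1}h_k\lambda^kB^k,$$
where $g_k,h_k\ge0$ and $\sum_kh_k=1$. Moreover,
$$h_k=\frac{1-\nu}{k}\prod_{j=1}^{k-1}\Big(1-\frac{1-\nu}{j}\Big)\le k^{\nu-2}.$$

**Step 1: an exact equation.** For $t\ge1$, put $d[t]=s[t]-\alpha^*$ and $p[t]=W\alpha^*+c-\alpha^*$. Since $\alpha^*$ is the projection of $\alpha^*+p[t]$ onto $K^n$,
$$\langle d[t],p[t']\rangle\le0\quad\text{for all }t,t'.\tag{4}$$
Let $X[t]=\sum_{\tau=1}^t\lambda^{t-\tau}(c[\tau]-c)$. Equation (1) reads
$$\partial u=-(I-W)d+p+\partial X-W(1-B)s.$$
Write $u=z+u^B$, where $u^B$ is $u$ clipped to $[-1,1]^n$. Applying $\partial^{-\nu}$ gives
$$\partial^{-\nu}(I-W)d+\partial^{1-\nu}z-\partial^{-\nu}p=f,\tag{5}$$
where
$$f=\partial^{1-\nu}\big(X-u^B-W\partial^{-1}(1-B)s\big).$$

The absolute coefficients of $\partial^{-1}(1-B)=1-(1-\lambda)B\partial^{-1}$ sum to at most 2. Also $\|X[t]-\lambda^kX[t-k]\|\le\min(Ak,2D)$. Splitting the following sum at $k=1+D$, we get
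$$\|f[t]\|\le6+\sum_{k\ge1}k^{\nu-2}\min(Ak,2D)\le C(1+D)^\nu\qquad(t\le T).\tag{6}$$

**Step 2: monotonicity.** Put $\psi_t=\max_{x\in K^n}\langle x-\alpha^*,z[t]\rangle\ge0$. By (2), $\langle d[t],z[t]\rangle=\psi_t$. By definition, $\langle d[t],z[t-k]\rangle\le\psi_{t-k}$. Hence
$$\sum_{t=1}^T\lambda^{T-t}\langle d[t],(\partial^{1-\nu}z)[t]\rangle\ge\sum_{t=1}^T\lambda^{T-t}\psi_t\Big(1-\sum_{k=1}^{T-t}h_k\Big)\ge0.$$
Pair (5) with $\lambda^{T-t}d[t]$ and sum over $t\le T$. The term $-\partial^{-\nu}p$ contributes a nonnegative amount, by (4). Using (6) and $\|d[t]\|\le2$, we obtain
$$E:=\sum_{t=1}^T\lambda^{T-t}\langle d[t],(\partial^{-\nu}(I-W)d)[t]\rangle\le C\Lambda(1+D)^\nu.\tag{7}$$

**Step 3: coercivity.** Let $\varphi[t]=\lambda^{(T-t)/2}$ for $1\le t\le T$, and $\varphi[t]=0$ otherwise. Put
$$y[t]=\varphi[t]d[t],\qquad \hat y(\omega)=\sum_ty[t]\mathrm e^{-\mathrm i\omega t},\qquad w(\omega)=1-\sqrt\lambda\,\mathrm e^{-\mathrm i\omega}.$$
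Integrals below are over $[-\pi,\pi]$ with measure $d\omega/2\pi$. The function $w^{-\nu}$ is integrable, also when $\lambda=1$, and its Fourier coefficients are $g_k\lambda^{k/2}$. With the Hermitian extension of the inner product,
$$E=\sum_{t,k}g_k\lambda^{k/2}\langle y[t],(I-W)y[t-k]\rangle=\mathrm{Re}\int w^{-\nu}\langle\hat y,(I-W)\hat y\rangle.$$
Since $\mathrm{Re}\,w\ge0$, we have $|\arg w^{-\nu}|\le\pi\nu/2$. Therefore
$$E\ge\big(\cos(\pi\nu/2)-\gamma\big)\int|w|^{-\nu}\|\hat y\|^2.\tag{8}$$

**Step 4: the firing rate.** We have $\Lambda(\alpha[T]-\alpha^*)=\sum_t\varphi[t]y[t]$. Parseval's identity and Cauchy–Schwarz give
$$\Lambda^2\|\alpha[T]-\alpha^*\|^2\le\int|w|^\nu|\hat\varphi|^2\cdot\int|w|^{-\nu}\|\hat y\|^2.$$
The geometric sum $\hat\varphi$ satisfies $|\hat\varphi|\le\min(2\Lambda,2/|w|)$, and $|w|\ge|\omega|/\pi$. Thus
$$\int|w|^\nu|\hat\varphi|^2\le4\int\min(\Lambda,\pi/|\omega|)^{2-\nu}\le C\Lambda^{1-\nu}.$$
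Together with (7) and (8), this yields
$$\|\alpha[T]-\alpha^*\|^2\le\frac{C}{\cos(\pi\nu/2)-\gamma}\left(\frac{1+D}{\Lambda}\right)^\nu.\tag{9}$$
Take $\nu=2\kappa-\kappa/\log(3+\Lambda)$. As $\gamma=\cos\pi\kappa$, the denominator is at least $1/(C\log(3+\Lambda))$. Replacing the exponent $\nu$ by $2\kappa$ costs a factor of at most $\exp(\kappa)$. ∎

For IF neurons, bounded inputs whose averages converge to $c$ have $D=o(T)$. So (9) with fixed $\nu$ also proves $\alpha[T]\to\alpha^*$ for all such inputs.

## Appendix B. Proof of Theorem 2

We first build a network with real-valued spike counts. We then realize it with actual spikes.

### B.1. Fluid trajectories

Write $\Delta y[t]=y[t]-y[t-1]$ and $\mathrm{Lip}(y)=\sup_t|\Delta y[t]|$. Given weights $W$, rates $\alpha\ge0$ and a forcing $\xi$, call a sequence $e$ with $e[0]=0$ a *fluid trajectory* if, for all $t\ge1$ and all $i$,
$$z[t]:=We[t]+\xi[t]-e[t]\le0,\qquad r[t]:=\alpha+\Delta e[t]\ge0,\qquad z_i[t]\,r_i[t]=0.\tag{10}$$
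Here $e$ represents the count error, $z$ the potential and $r$ the instantaneous rate. The conditions are preserved when $\alpha,\xi,e$ are multiplied by a common positive number. They hold for $e=\xi=0$, and trajectories that return to zero can be concatenated.

For $a>0$ and a scalar sequence $y$ with $y[0]=0$, define
$$(S_ay)[t]=\max_{0\le\tau\le t}\big(y[\tau]-a(t-\tau)\big).$$
The sequence $x=S_ay$ obeys $x[t]=\max(y[t],x[t-1]-a)$. Consequently,
$$x\ge y,\qquad -a\le\Delta x\le\mathrm{Lip}(y),\qquad \Delta x[t]>-a\ \Rightarrow\ x[t]=y[t].\tag{11}$$
Thus $S_ay$ is the fluid trajectory of one neuron with rate $a$ and input $y$.

A *bump of length* $\ell$ is a nonnegative, nonzero sequence that vanishes outside $(0,\ell)$. Its *height* is its maximum, which is at most $\ell/2$ times its Lipschitz constant.

### B.2. The amplifier

Fix $0<\delta<1/2$ and write $(1-x)^{-\delta}=\sum_kl_kx^k$. Then $l_0=1$, $0<l_k\le1$, and
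$$i^\delta\le\sum_{k<i}l_k=\prod_{k=1}^{i-1}\Big(1+\frac\delta k\Big)\le2\sqrt i.\tag{12}$$
Let $L$ be the lower triangular $M\times M$ matrix with entries $L_{im}=l_{i-m}$. Define
$$W_M=I-\cos(\pi\delta)\,L^\top L^{-1}.$$

**Lemma 6.** $\|W_M\|_2\le\sin\pi\delta$ *for every $M$.*

*Proof.* The function $l(\omega)=(1-\mathrm e^{-\mathrm i\omega})^{-\delta}$ is square integrable, and $|\arg l|\le\pi\delta/2$. Hence
$$|l-\cos(\pi\delta)\bar l|^2=|l|^2\big(1+\cos^2\pi\delta-2\cos\pi\delta\,\cos(2\arg l)\big)\le\sin^2(\pi\delta)|l|^2.$$
Extend $x\in\mathbb R^M$ by zero to $\mathbb Z$. Let $f$ and $g$ be its convolutions with $(l_k)$ and with the reflected sequence, respectively. By Parseval's identity,
$$\sum_{i\in\mathbb Z}\Big[(f_i-\cos(\pi\delta)g_i)^2-\sin^2(\pi\delta)f_i^2\Big]\le0.$$
We have $f_i=0$ for $i<1$ and $g_i=0$ for $i>M$. All these terms are therefore nonnegative and can be dropped. What remains says that $\|(L-\cos(\pi\delta)L^\top)x\|\le\sin(\pi\delta)\|Lx\|$. ∎

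**Lemma 7.** *Let $G$ be a bump of length $\ell$ and height $H$. Put $G_m[t]=G[t-(m-1)\ell]$ and $\xi_m=\cos(\pi\delta)G_m$ for $1\le m\le M$. There are positive rates $\alpha$ and a fluid trajectory $e\ge0$ for $(W_M,\alpha,\xi)$ such that:*

1. *$e[t]=0$ for $t\ge2M\ell$;*
2. *$e_i[t]\ge i^\delta H/4$ for $M\ell\le t\le3M\ell/2$;*
3. *all $\alpha_i$ and $r_i[t]$ are at most $2\,\mathrm{Lip}(G)$;*
4. *the output $M^{-1/2}\sum_ie_i$ is a bump of length $2M\ell$, with height at least $M^{1/2+\delta}H/6$ and Lipschitz constant at most $4\,\mathrm{Lip}(G)$.*

*Proof.* Put $P=2M\ell$ and
$$a_m=\max_{0\le t<P}\frac{G_m[t]}{P-t},\qquad x_m=S_{a_m}G_m,\qquad \alpha=La,\qquad e=Lx.$$
The maximum is attained at some $t_m<m\ell$, and $H/P\le a_m\le H/(M\ell)$. By the definition of $a_m$,
$$x_m[t]=a_m(P-t)\quad(t_m\le t\le P),\qquad x_m[t]=0\quad(t\le(m-1)\ell\ \text{ or }\ t\ge P).\tag{13}$$

We check (10). By (11), $r=L(a+\Delta x)\ge0$ and
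$$z_i=-\cos(\pi\delta)\Big(x_i-G_i+\sum_{m>i}l_{m-i}x_m\Big)\le0.$$
For $t\ge P$ we have $z[t]=0$. Suppose $t<P$ and $r_i[t]>0$. Then $a_m+\Delta x_m[t]>0$ for some $m\le i$. This forces $x_m[t]=G_m[t]$ by (11), and $t\le t_m<m\ell$ by (13). For every $m'>m$ we then have $x_{m'}[t]=G_{m'}[t]=0$. Hence $z_i[t]=0$.

Item 1 follows from (13). On the interval in item 2, every $x_m$ is at least $H/4$, so (12) gives item 2.

At any time, at most one index $m$ satisfies $(m-1)\ell<t\le m\ell$. For all other indices, $\Delta x_m[t]\in\{0,-a_m\}$. Also $\sum_ma_m\le H/\ell\le\mathrm{Lip}(G)/2$. So both $\sum_m|\Delta x_m[t]|$ and $\sum_m(a_m+\Delta x_m[t])$ are at most $2\,\mathrm{Lip}(G)$. Since $l_k\le1$, item 3 follows.

The column sums of $L$ are at most $2\sqrt M$, which gives the Lipschitz bound in item 4. The height bound follows from item 2 and $\sum_{i\le M}i^\delta\ge\frac23M^{1+\delta}$. ∎

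### B.3. The cascade

**Lemma 8.** *Let $0<\gamma<1$ and $0<\varepsilon<1/2$. There are constants $\gamma_0<\gamma$ and $R,C,c_0>0$ such that, for all large $T$, there is a fluid trajectory on at most $C\log^2T$ neurons with these properties:*

1. *$\|W\|_2\le\gamma_0$, and the absolute row sums of $W$ are at most $R$;*
2. *$|\xi_i[t]|\le1$, $0<\alpha_i\le H_0$ and $r_i[t]\le H_0$, where $H_0=1/(4+4R)$;*
3. *some neuron has $e_i\ge0$ at all times and $e_i[t]\ge c_0T^{1-\kappa-\varepsilon}$ for $(1-c_0)T\le t\le T$.*

*Proof.* **Parameters.** Choose $\delta\in(0,1/2)$ with $\sin\pi\delta<\gamma$ and $\frac12+\delta>1-\kappa-\varepsilon$. Choose $\eta>0$ with
$$\gamma_0:=\sin\pi\delta+2\eta<\gamma,\qquad 8\eta^2\le\cos\pi\delta.$$
Then choose a power of two $M$ so large that
$$\eta^2M^{1/2+\delta}/24\ge(6M)^{1-\kappa-\varepsilon}.\tag{14}$$
Put $R=3\sqrt M$ and $\ell_j=6(6M)^j$. Let $J$ be the largest integer with $\ell_J\le T$.

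**Patterns.** Let $\chi$ be the $M\times2M$ sign matrix formed by a Hadamard matrix followed by its negative. Then $\chi\chi^\top=2MI$ and $\chi\mathbf 1=0$.

For $1\le i\le J$ and $1\le\mu\le2M$, define a $\{0,1\}$-valued sequence $h_{i\mu}$ of period $\ell_i$ as follows. Divide each period into $6M$ slots of length $\ell_{i-1}$. In slot $m\le M$ the value is $(1-\chi_{m\mu})/2$, and in the other slots it is zero. Also put $h_{J+1,\mu}\equiv1$. For $j\le J$ and $m\le M$, the properties of $\chi$ give
$$\frac1{2M}\sum_\mu\chi_{m\mu}\big(1-2h_{j\mu}[t]\big)=\mathbf 1\{t\text{ lies in slot }m\text{ of a period of length }\ell_j\}.\tag{15}$$

**Induction hypothesis.** We construct bumps $k_j$ of length $\ell_j/3$ and height $H_j$, with $\mathrm{Lip}(k_j)\le H_0$. Let $\bar k_j$ be the $\ell_j$-periodic extension of $k_j$. Stage $j$ will have the outputs
$$o^j_{i\mu}[t]=2^{-i}h_{i\mu}[t]\,\bar k_j[t],\qquad j<i\le J+1,\quad1\le\mu\le2M.\tag{16}$$
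For $j=0$, let $k_0[1]=H_0$ be the only nonzero value. These initial signals enter as external forcing. For $j\ge1$, each signal will be the output of its own amplifier.

Suppose stage $j-1$ has been built. Abbreviate $k=k_{j-1}$, $\ell=\ell_{j-1}$, $H=H_{j-1}$ and $o=o^{j-1}$.

**Gates.** Put $a=3H/(2\ell)\le\mathrm{Lip}(k)/4$. Both $S_ak$ and $S_a(-k)$ vanish from time $\ell$ on. Their sum $G$ is nonnegative by (11), and
$$G[\ell/3]\ge H-a\ell/3=H/2,\qquad \mathrm{Lip}(G)\le2\,\mathrm{Lip}(k).$$
So $G$ is a bump of length $\ell$. Let $\bar G$ be its $\ell$-periodic extension. If $\sigma$ takes values in $\{-1,0,1\}$ and is constant on slots of length $\ell$, then
$$S_a(\sigma\bar k)+S_a(-\sigma\bar k)=|\sigma|\bar G.\tag{17}$$

Take a pattern $b=h_{i\mu'}$ with $i>j$ and a pattern $h=h_{j\mu}$. Put $\rho_i=\eta2^{-i}/\sqrt{2M}$. For each such pair, create four *gate* neurons of rate $\rho_ia$, with inputs
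$$\pm\frac{\eta}{\sqrt{2M}}\big(o_{i\mu'}-2^{j-i}o_{j\mu}\big)=\pm\rho_i(b-h)\bar k,\qquad \pm\frac{\eta}{\sqrt{2M}}\,2^{j-i}o_{j\mu}=\pm\rho_ih\bar k.$$
Let $Y_{i\mu'\mu}$ be the sum of the first two trajectories minus the sum of the last two. By (17), and since $b$ and $h$ take values in $\{0,1\}$,
$$Y_{i\mu'\mu}=\rho_i(|b-h|-h)\bar G=\rho_i\,b(1-2h)\bar G.$$

**Amplifiers.** For each pair $(i,\mu')$ with $i>j$, create $M$ neurons with recurrent weights $W_M$. Connect the gates to them so that neuron $m$ receives
$$\frac{\eta}{\sqrt{2M}}\sum_\mu\chi_{m\mu}Y_{i\mu'\mu}[t]=\eta^22^{-i}\,b[t]\,\bar G[t]\,\mathbf 1\{t\text{ lies in slot }m\}.$$
The equality follows from (15).

The pattern $b$ is constant on each period of length $\ell_j$. Give the amplifier the rates supplied by Lemma 7 for the bump $\eta^22^{-i}G/\cos\pi\delta$. In a period with $b=0$, it stays at zero. In a period with $b=1$, it follows the trajectory of Lemma 7 and returns to zero after $2M\ell=\ell_j/3$ steps.

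This establishes (16), where $k_j$ is the output of Lemma 7 for the bump $\eta^2G/\cos\pi\delta$. Moreover,
$$H_j\ge\frac{\eta^2M^{1/2+\delta}}{12}H_{j-1},\qquad \mathrm{Lip}(k_j)\le\frac{8\eta^2}{\cos\pi\delta}\mathrm{Lip}(k_{j-1})\le H_0.\tag{18}$$
The rates $\alpha$ and $r$ of all new neurons are at most $H_0$, by (11) for the gates and by Lemma 7 for the amplifiers. Only the gates of stage 1 receive external forcing, and its magnitude is at most 1. This proves item 2.

**Norm and size.** For arbitrary values of the outputs $o$, the sum of the squared gate inputs is at most
$$\frac{\eta^2}{2M}\sum_{i>j}\sum_{\mu',\mu}\big(4o_{i\mu'}^2+6\cdot4^{j-i}o_{j\mu}^2\big)\le4\eta^2\sum_{i\ge j}\sum_\mu o_{i\mu}^2.$$
The outputs are Euclidean inner products with orthonormal vectors. So each block from amplifiers to gates has norm at most $2\eta$. Each block from gates to amplifiers also has norm at most $2\eta$, since a signed sum of four coordinates has norm 2 and $\|\chi\|_2=\sqrt{2M}$.

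These blocks form a single block subdiagonal of $W$. The block diagonal consists of zeros and copies of $W_M$. By Lemma 6, $\|W\|_2\le\gamma_0$. Each row has at most $9M$ nonzero entries, so its absolute sum is at most $R$. There are at most $18M^2J^2$ neurons. This proves item 1 and the size bound.

**Final error.** Consider the last neuron of an amplifier in stage $J$. Its trajectory is nonnegative. By Lemma 7, (18) and (14), on $[\ell_J/6,\ell_J/4]$ it is at least a positive constant times
$$\big(\eta^2M^{1/2+\delta}/24\big)^J\ge\big(T/(36M)\big)^{1-\kappa-\varepsilon}.$$
Delay the whole trajectory and its forcing by $T-\ell_J/4$ steps. Since $\ell_J>T/(6M)$, item 3 follows. ∎

### B.4. Realization by spikes with constant input

We may assume $\varepsilon<1$. Apply Lemma 8 with $\varepsilon/2$, and denote its weights and rates by $W^\circ$ and $\alpha^\circ$. Call its neurons the *main* neurons.

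**A certificate.** Consider binary IF neurons with $\theta=1/2$. Prescribe counts with $N[0]=0$ and increments in $\{0,1\}$, and put $u[t]=WN[t-1]+tc-N[t]$. Suppose that, for all $i$ and $1\le t\le T$,
$$u_i[t]<\tfrac12,\qquad\text{and}\qquad u_i[t]>-\tfrac12\ \text{ whenever }\Delta N_i[t]=1.\tag{19}$$
Then the potential before reset exceeds $1/2$ at every prescribed spike and is below $1/2$ at all other times. By induction on $t$, the prescribed counts are the actual counts. We now verify (19) for each kind of neuron.

**Clock neurons.** For $1\le j<T$, take a neuron with no incoming synapses and an irrational input in $(\frac1{2j},\frac1{2j-1})$. Its count $N_j[t]$ is the nearest integer to its cumulative input. It satisfies (19) and first fires at time $j$.

The sequences $t$ and $N_j[t-1]$, for $1\le j<T$, therefore form a triangular basis of $\mathbb R^T$. So for any signs $\sigma[1],\dots,\sigma[T]$ and any $\epsilon'>0$, we can add $\epsilon'\sigma[t]$ to the cumulative input of another neuron. This uses a constant bias and weights from the clocks, all of size $O(\epsilon')$ for fixed $T$.

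**Source neurons.** Fix a large integer $Q$. A source of type $o\in\{0,1\}$ has cumulative input
$$(t-o)/2+\epsilon'\sigma[t],\qquad t\ge1,$$
where $0<\epsilon'<1/2$. For $o=0$, the first term comes from a bias $1/2$. For $o=1$, it comes from $Q$ private neurons with input 1, connected with weights $1/(2Q)$. These private neurons fire at every step and have zero potential after reset.

Prescribe the count $(t-o)/2$ when $t-o$ is even, and $(t-o+\sigma[t])/2$ when it is odd. The increments lie in $\{0,1\}$, and the potential has magnitude $\epsilon'$ or $\frac12-\epsilon'$. So (19) holds.

For two sources of the same type with opposite sign sequences, the difference of their counts is $\sigma[t]$ when $t-o$ is odd, and zero otherwise.

**Main neurons.** Give these neurons the mutual weights $W^\circ$ and the input $c^\circ=(I-W^\circ)\alpha^\circ$. Put $\tilde N[t]=t\alpha^\circ+e[t]$ and prescribe $N[t]=\lfloor\tilde N[t]\rfloor$. Since $0\le r_i\le H_0$, the increments lie in $\{0,1\}$ and $N[1]=0$. Since $|c_i^\circ|\le1/4$, condition (19) holds at $t=1$.

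For $t\ge2$, define
$$\zeta[t]=\xi[t]+W^\circ(\tilde N[t]-N[t-1])-(\tilde N[t]-N[t]).$$
Then $|\zeta_i[t]|\le Z:=2R+2$, and
$$W^\circ N[t-1]+tc^\circ+\zeta[t]-N[t]=z[t].$$

Give each main neuron $Q$ private pairs of sources of each type, with weights $\pm Z/Q$ within a pair. At a time $t\ge2$ exactly one type contributes, and its contribution is $\frac ZQ\sum_{q=1}^Q\sigma_q[t-1]$. Choose the signs so that this is within $Z/Q$ of $\zeta_i[t]$. For $Q>2Z$, we then have $|u_i[t]-z_i[t]|<1/2$.

Now $z_i[t]\le0$ always. A prescribed spike requires $r_i[t]>0$, and hence $z_i[t]=0$. This proves (19) for the main neurons.

**Row sums, size and norm.** Give each main neuron and each source $Q$ private silent neurons, with zero input and no incoming synapses. Connect them with equal weights chosen to make the row sum zero. This changes no spike, and it ensures $W\mathbf 1=0$.

Apart from the clocks, the construction has $O(Q^2\log^2T)$ neurons. Fill the $n-T+1\ge n/2$ available places with as many disjoint copies as fit, all sharing the clocks. Leave any remaining neurons silent and disconnected.

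Each private neuron projects to just one neuron. The rows of the matrix of private connections therefore have disjoint supports. For small $\epsilon'$, its norm is $O((Z+R)/\sqrt Q)$. Choose $Q$, independently of $T$ and $n$, to make this less than $(\gamma-\gamma_0)/2$. The clock connections tend to zero with $\epsilon'$, so $\|W\|_2\le\gamma$ when $\epsilon'$ is small enough. The number of copies is at least $n/(C\log^2T)$.

**Equilibrium and error.** At $\epsilon'=0$, the solution of $\alpha=W\alpha+c$ equals $\alpha^\circ$ on the main neurons and $1/2$ on the sources. On all other neurons it equals their constant input. For $\epsilon'>0$, only the main and source coordinates change. They change continuously and start in $(0,1)$.

For small $\epsilon'$, the solution therefore lies in $[0,1]^n$ and is the equilibrium $\alpha^*$. We may assume that it is within $T^{-2}$ of $\alpha^\circ$ on the main neurons. These neurons then satisfy
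$$N_i[t]-t\alpha_i^*\ge e_i[t]-2\qquad(t\le T).$$
By item 3 of Lemma 8, one neuron in each copy has both readout errors at least a constant times $T^{-\kappa-\varepsilon/2}$. For large $T$, this proves the binary case. If the terms $\epsilon'\sigma[t]$ are supplied by the input, one copy without clocks suffices, which proves Remark 2.

**Ternary neurons.** Keep $W$ and use the input $c-\mathbf 1$. We claim that the potentials $u[t]$ are unchanged and that the spikes are $s[t]-\mathbf 1$ for $1\le t\le T$.

Since $W\mathbf 1=0$, induction shows that the new potential before reset is $v[t]-\mathbf 1$. By (19), its $i$th coordinate lies in $(-\frac12,\frac12)$ when $s_i[t]=1$, and is below $-\frac12$ when $s_i[t]=0$. This proves the claim. The equilibrium becomes $\alpha^*-\mathbf 1$, so all errors are unchanged. ∎

## Appendix C. Proofs of Theorem 4 and Proposition 5

**Proof of Theorem 4.** The equilibrium is interior, so $\alpha^*=W\alpha^*+c$. Put $e[t]=N[t]-t\alpha^*$ and $y[t]=W(e[t]-s[t])$. Summing (1) gives $u=y-e$.

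Fix one neuron and drop its index. Convexity of $x\mapsto x_+^3/3$ gives
$$0\le\tfrac13e[T]_+^3\le\sum_{t=1}^Te[t]_+^2\,(s[t]-\alpha^*).$$
It follows that
$$\varrho|K|\sum_te[t]_+^2\le\sum_te[t]_+^2\,(s[t]-\min K).$$
If $s[t]\ne\min K$, then $u[t]\ge-1$ by (2), so $e[t]\le y[t]+1$. Hence
$$\varrho\sum_te[t]_+^2\le\sum_{t:\,e[t]>0}(|y[t]|+1)^2.$$
The symmetric argument treats the times with $e[t]<0$.

Sum over both signs and all neurons, and put $E^2=\frac1T\sum_t\|e[t]\|^2$. The triangle inequality gives $\sqrt\varrho\,E\le\gamma(E+1)+1$, so $E\le2/(\sqrt\varrho-\gamma)$. Finally, $\|\bar\alpha[T]-\alpha^*\|\le2E/(T+1)$. ∎

**Proof of Proposition 5.** If $m_i\ne m_i^*$, then either neuron $i$ is counted by $q(\tau)$ or $|\alpha_i[T_F]-\alpha_i^*|>\tau$. The fraction of such neurons is at most $\mu^2:=q(\tau)+\epsilon_F^2/\tau^2$. Hence $\|(m-m^*)\odot\beta^*\|\le\mu$.

Let $\beta'$ be the equilibrium of the backward network that is actually run. Since $\|\beta^*\|_\infty\le1$, equation (3) remains true when its right side is clipped to $[-1,1]^n$. Clipping is nonexpansive, so
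$$\|\beta'-\beta^*\|\le\gamma\|\beta'-\beta^*\|+\gamma\mu+L_0\epsilon_F.$$
Theorem 1 gives $\|\beta[T_B]-\beta'\|\le\epsilon_B$. The total error is therefore at most
$$\epsilon_B+\frac{\gamma\mu+L_0\epsilon_F}{1-\gamma}+\mu,$$
which is the stated bound. The claim for the weight gradient follows from $\frac1n\|xy^\top\|_F=\|x\|\|y\|$, together with $\|\alpha[T_F]\|\le1$ and $\|\beta^*\|\le1$. ∎
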